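# A One-Lemma Proof of the Optimal Guarantee for DR-DoubleGreedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian (2019) proves that DR-DoubleGreedy achieves the optimal 1/2 approximation for maximizing a continuous DR-submodular function over a box, up to an additive error $5\delta/4$ caused by inexact one-dimensional subproblems. The proof uses three pairs of estimates: exchange inequalities, lower bounds on the gains of the two iterates, and upper bounds on the loss of the optimum. We replace them by a single pair. It says that the value chosen in a round nearly maximizes *every* one-dimensional slice of the current box. The shorter proof also lowers the error to $\delta$, and to the sharp value $3\delta/4$ when no subproblem returns a negative gain. The same viewpoint gives a brief proof of the 1/3 guarantee for general continuous submodular functions.

## 1. Introduction

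> *Simplify, simplify.* (Henry David Thoreau)

This note concerns the problem

$$\max_{\mathbf z\in[\mathbf a,\mathbf b]} f(\mathbf z),$$

where $[\mathbf a,\mathbf b]\subset\mathbb R^n$ is a box and $f$ is DR-submodular. We write $\mathbf x^*$ for an optimal solution.

### 1.1 Which Theorem Do We Prove?

The thesis of Bian (2019) gives guarantees for several kinds of constraints. We take its Theorem 6.4 as the main theorem, since it matches the hardness bound for boxes and underlies the thesis's mean field algorithms. It states that the output $\mathbf x^n$ of DR-DoubleGreedy satisfies

$$f(\mathbf x^n)\ \ge\ \tfrac12 f(\mathbf x^*)+\tfrac14\,[f(\mathbf a)+f(\mathbf b)]-\tfrac54\,\delta \tag{1}$$

when each one-dimensional subproblem is solved to accuracy $\delta/n$. The thesis's Frank-Wolfe guarantees are not treated here.

### 1.2 Why Is One Estimate Enough?

A double greedy analysis usually asks two questions in each round: how much do the iterates gain, and how much does the optimum lose? We ask only how far the chosen value can be from maximizing a slice. An iterate starts below the top of its slice by a known amount, so the answer bounds its gain. The optimum starts no higher than the top of its slice, so the same answer bounds its loss.

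### 1.3 Contributions and Structure

1. We prove (1), for the same algorithm and with a smaller error term, from one short lemma (Section 3.1).
2. The lemma shows that a whole interval of updates achieves the guarantee (Section 3.3).
3. We reprove the 1/3 guarantee, Theorem 6.2 of the thesis, also with a smaller error term (Section 4).

Section 2 fixes notation and reviews earlier work. Section 3.2 compares the proofs. Secondary statements are proved in Section 6.

## 2. Background

### 2.1 Notation

Vectors are compared coordinate-wise. Each round works on one coordinate $i$. The *slice* of $f$ through $\mathbf z$ in that coordinate is

$$f_{\mathbf z}(t):=f(z_1,\dots,z_{i-1},t,z_{i+1},\dots,z_n),\qquad t\in[a_i,b_i].$$

The function $f$ is *DR-submodular* if, in every coordinate,

$$f_{\mathbf z'}(s'+d)-f_{\mathbf z'}(s')\ \le\ f_{\mathbf z}(s+d)-f_{\mathbf z}(s) \tag{DR}$$

whenever $\mathbf z\le\mathbf z'$, $s\le s'$, $d\ge0$, and all points lie in the box.

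As in the thesis, $f$ is continuous. Taking $\mathbf z'=\mathbf z$ and $s'=s+d$ in (DR) shows that each slice is midpoint concave, hence concave. Continuity is needed only for this and for the existence of maxima. We assume neither differentiability nor non-negativity.

### 2.2 Related Work on Double Greedy Algorithms

Double greedy was introduced for set functions by Buchbinder et al. (2015), and its ratio 1/2 matches the hardness result of Feige et al. (2011). Two ingredients of our proof come from Buchbinder et al.: the copy of the optimum that is overwritten one coordinate at a time, and the telescoping sum with weights $1,1,2$.

Gottschalk and Peis (2015) and Soma and Yoshida (2017) extend the method to integer lattices. On continuous domains, Bian et al. (2017) obtain 1/3 for submodular functions, and Bian et al. (2019) prove (1). Niazadeh et al. (2018) independently obtain 1/2 with different algorithms. Inequality (4) in their arXiv version bounds an increment of the optimum's slice by the same increment of one of the two extreme slices. That comparison also appears in the thesis, and it is the closest precursor of our lemma.

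Buchbinder and Feldman (2024) analyze a grid-based variant, and extend to it a weighted guarantee that Mualem and Feldman (2022) proved for set functions. Aggarwal and Lu (2026) and Ene and Nguyen (2026) derive related inequalities from integrals of partial derivatives. No result of these papers is used in our proofs.

## 3. DR-DoubleGreedy: A 1/2 Approximation from One Estimate

### 3.1 The Algorithm, Its Guarantee and the Proof

**Algorithm 1** (DR-DoubleGreedy; Bian et al., 2019). Start from $\mathbf x^0=\mathbf a$ and $\mathbf y^0=\mathbf b$. In round $k=1,\dots,n$, take an unprocessed coordinate $i$, write $\mathbf x=\mathbf x^{k-1}$ and $\mathbf y=\mathbf y^{k-1}$, and do the following.

1. Find $u_a,u_b\in[a_i,b_i]$ that maximize $f_{\mathbf x}$ and $f_{\mathbf y}$, respectively, up to additive error $\delta/n$.
2. Compute the gains $\delta_a=f_{\mathbf x}(u_a)-f(\mathbf x)$ and $\delta_b=f_{\mathbf y}(u_b)-f(\mathbf y)$, and their sum $S$.
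3. Form the convex combination $u=pu_a+qu_b$, where $p=\delta_a/S$ and $q=\delta_b/S$.
4. Obtain $\mathbf x^k$ and $\mathbf y^k$ by setting coordinate $i$ of $\mathbf x$ and $\mathbf y$ to $u$.

The output is $\mathbf x^n=\mathbf y^n$.

If both gains vanish, any convex weights may be used. Thus in each round $x_i=a_i$, $y_i=b_i$, and

$$p,q\ge0,\qquad p+q=1,\qquad \delta_a=pS,\qquad \delta_b=qS. \tag{2}$$

The thesis also specifies that Step 3 is a convex combination. This is automatic when the gains are non-negative, which one can ensure by keeping the current value whenever a solver returns a worse one. Without convex weights, (1) is false (Section 6.2).

**Theorem 1.** *The output of Algorithm 1 satisfies*

$$f(\mathbf x^n)\ \ge\ \tfrac12 f(\mathbf x^*)+\tfrac14\,[f(\mathbf a)+f(\mathbf b)]-\delta .$$

*If no gain is negative, the last term improves to $-3\delta/4$.*

Fix a round, and let $\varepsilon\le\delta/n$ be the larger of the two actual errors, $\max f_{\mathbf x}-f_{\mathbf x}(u_a)$ and $\max f_{\mathbf y}-f_{\mathbf y}(u_b)$.

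**Lemma 2** (One value suits every slice). *For every $\mathbf z\in[\mathbf x,\mathbf y]$,*

$$f_{\mathbf z}(u)\ \ge\ \max f_{\mathbf z}-(pqS+\varepsilon).$$

*Proof.* Since $a_i\le u_b$ and $u_a\le b_i$,

$$v:=pu_a+qa_i\ \le\ u\ \le\ pb_i+qu_b=:w. \tag{3}$$

Any point of $[a_i,b_i]$ has the form $u+d$ or $u-d$ with $d\ge0$. In the first case, apply (DR) and then concavity of $f_{\mathbf x}$:

$$
\begin{aligned}
f_{\mathbf z}(u+d)-f_{\mathbf z}(u)&\le f_{\mathbf x}(v+d)-f_{\mathbf x}(v)\\
&\le f_{\mathbf x}(u_a)+\varepsilon-\big[p f_{\mathbf x}(u_a)+q f(\mathbf x)\big]=q\delta_a+\varepsilon .
\end{aligned}
$$

The second case is the mirror image:

$$
\begin{aligned}
f_{\mathbf z}(u-d)-f_{\mathbf z}(u)&\le f_{\mathbf y}(w-d)-f_{\mathbf y}(w)\\
&\le f_{\mathbf y}(u_b)+\varepsilon-\big[p f(\mathbf y)+q f_{\mathbf y}(u_b)\big]=p\delta_b+\varepsilon .
\end{aligned}
$$

By (2), $q\delta_a=p\delta_b=pqS$. ∎

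*Proof of Theorem 1.* Let $\mathbf o^k\in[\mathbf x^k,\mathbf y^k]$ be $\mathbf x^*$ with its $k$ processed coordinates overwritten by the algorithm's choices, and put

$$\Phi_k:=f(\mathbf x^k)+f(\mathbf y^k)+2f(\mathbf o^k).$$

Then $\Phi_0=f(\mathbf a)+f(\mathbf b)+2f(\mathbf x^*)$ and $\Phi_n=4f(\mathbf x^n)$.

In round $k$, the definitions of $S$ and $\varepsilon$ give $\max f_{\mathbf x}+\max f_{\mathbf y}\ge f(\mathbf x)+f(\mathbf y)+S+\varepsilon$. Applying Lemma 2 to $\mathbf x$, $\mathbf y$ and $\mathbf o=\mathbf o^{k-1}$, we get

$$
\begin{aligned}
\Phi_k&\ \ge\ \max f_{\mathbf x}+\max f_{\mathbf y}+2\max f_{\mathbf o}-4(pqS+\varepsilon)\\
&\ \ge\ \Phi_{k-1}+S+\varepsilon-4(pqS+\varepsilon)\ =\ \Phi_{k-1}+(p-q)^2S-3\varepsilon .
\end{aligned}
$$

If $S\ge0$, then $\Phi$ falls by at most $3\delta/n$. If $S<0$, both gains lie in $[-\varepsilon,0]$, so $(p-q)^2S=(p-q)(\delta_a-\delta_b)\ge-\varepsilon$, and $\Phi$ falls by at most $4\delta/n$. Sum over the rounds and divide by 4. ∎

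The constant $3/4$ is best possible in every dimension (Section 6.1).

### 3.2 Comparison with Earlier Proofs

The only earlier proof of (1) that we know is the one in Bian et al. (2019, Lemmas 1 and 2), repeated in the thesis. The table lists the estimates that each proof derives from the properties of $f$.

| Estimate | Bian (2019) | This note |
|---|---|---|
| Exchange bounds on $f_{\mathbf x}(u_b)$ and $f_{\mathbf y}(u_a)$ | two, by (DR) | not needed |
| Gains of $\mathbf x$ and $\mathbf y$ | two, by concavity and the exchange bounds | instances of Lemma 2 |
| Loss of $\mathbf o$ | two, by (DR), concavity and the exchange bounds | instance of Lemma 2 |
| Total | three mirror pairs | one mirror pair |

The saving has two sources. First, the earlier proof applies concavity between $u_a$ and $u_b$, so it must know how each maximizer performs on the other slice. We use (DR) to move from $u$ to $v$ or $w$, where concavity involves only the values that define the gains. Second, our bound holds for every slice, so the gains need no argument of their own.

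The other analyses in Section 2.2 prove different statements. The binary-search algorithm of Niazadeh et al. (2018) uses partial derivatives and a Lipschitz bound, and is analyzed through a zero-sum game in each coordinate. The theorem of Buchbinder and Feldman (2024) concerns their grid algorithm and non-negative $f$, and has a multiplicative error.

For set functions, the slices of the multilinear extension are affine, and the classical argument takes only a few lines. Ene and Nguyen (2026, Section 3) give a recent account, whose slack term is half of our $(p-q)^2S$. Lemma 2 brings concave slices and inexact subproblems down to about the same length.

### 3.3 A Whole Interval of Updates Works

The proof of Lemma 2 uses nothing about $u$ beyond (3). It also leaves us free to reweight the three points in $\Phi_k$.

**Corollary 3.** *Suppose that the gains are non-negative, and that Step 3 picks any $u\in[v,w]$. Then Theorem 1 still holds. Moreover, for every $s\in[0,1]$,*

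$$f(\mathbf x^n)\ \ge\ s^2f(\mathbf a)+2s(1-s)f(\mathbf x^*)+(1-s)^2f(\mathbf b)-\delta .$$

These coefficients are those of Mualem and Feldman (2022) and Buchbinder and Feldman (2024), with $s=1/(r+1)$ in the notation of the latter.

The interval always contains $a_i+p(b_i-a_i)$. This is the fractional update of Buchbinder et al. (2015) for multilinear extensions, with the gains now defined by one-dimensional maximization. So the guarantee depends on the two gains, and averaging the two maximizers is optional.

## 4. Submodular-DoubleGreedy: The 1/3 Approximation

Suppose now that $f$ is only *submodular*, meaning that $f(\mathbf z)+f(\mathbf z')\ge f(\mathbf z\vee\mathbf z')+f(\mathbf z\wedge\mathbf z')$ for all $\mathbf z,\mathbf z'$. It may be discontinuous, provided the maxima in question exist.

**Algorithm 2** (Submodular-DoubleGreedy; Bian et al., 2017). Run Algorithm 1 with accuracy $\delta$ in Step 1. In Step 3, take $u=u_a$ if $\delta_a\ge\delta_b$, and $u=u_b$ otherwise.

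**Theorem 4.** *The output of Algorithm 2 satisfies*

$$f(\mathbf x^n)\ \ge\ \tfrac13\,[f(\mathbf x^*)+f(\mathbf a)+f(\mathbf b)]-n\delta .$$

This implies Theorem 6.2 of the thesis, which assumes $f(\mathbf a)+f(\mathbf b)\ge0$ and gives $\frac13f(\mathbf x^*)-\frac43n\delta$. The proof in Section 6.4 again bounds all slices at once. It avoids the half-rounds and the four-way case distinction of the original.

## 5. Conclusions

The guarantee of DR-DoubleGreedy follows from one fact. With exact subproblems, the chosen value is within $pqS\le S/4$ of the maximum of every slice of the current box. The four points $\mathbf x,\mathbf y,\mathbf o,\mathbf o$ start a round a total of at least $S$ below their slice maxima, and they end it a total of at most $S$ below. Their total value therefore never decreases.

## 6. Additional Proofs

### 6.1 The Constant 3/4 Is Sharp

Let $0<\eta<\delta$, and take $f(\mathbf z)=-\sum_i z_i$ on $[0,\delta/n]^n$. In every round, $u_a=0$ and $u_b=(\delta-\eta)/n$ are valid answers. Their gains are $\delta_a=0$ and $\delta_b=\eta/n$, so $u=u_b$. Hence

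$$f(\mathbf x^n)=-\delta+\eta=\tfrac12f(\mathbf x^*)+\tfrac14\,[f(\mathbf a)+f(\mathbf b)]-\tfrac34\delta+\eta ,$$

and $\eta$ can be arbitrarily small. ∎

### 6.2 The Weights Must Be Convex

Take $n=1$, $\delta=1$ and $f(t)=-t$ on $[0,1.81]$. The answers $u_a=1$ and $u_b=0.91$ meet the accuracy requirement, with gains $-1$ and $0.9$. The formula in Step 3 would give $p=10$, $q=-9$ and $u=1.81$. Then $f(u)=-1.81$, whereas the right-hand side of (1) is $-1.7025$. ∎

### 6.3 Proof of Corollary 3

Lemma 2 holds for every $u\in[v,w]$ by the same proof, and hence so does Theorem 1. Put

$$\Psi_k:=s^2f(\mathbf x^k)+2s(1-s)f(\mathbf o^k)+(1-s)^2f(\mathbf y^k).$$

The weights are non-negative and sum to 1. Since $\max f_{\mathbf x}\ge f(\mathbf x)+pS$ and $\max f_{\mathbf y}\ge f(\mathbf y)+qS$, Lemma 2 gives

$$\Psi_k-\Psi_{k-1}\ \ge\ \big[s^2p+(1-s)^2q-pq\big]S-\varepsilon\ =\ (s-q)^2S-\varepsilon\ \ge\ -\delta/n .$$

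Sum over $k$ and use $\Psi_n=f(\mathbf x^n)$. ∎

### 6.4 Proof of Theorem 4

Submodularity gives (DR) in the special case $s=s'$. To see this, apply it to $\mathbf z$ with coordinate $i$ set to $s+d$, and $\mathbf z'$ with coordinate $i$ set to $s$.

Fix a round. The reflection $\mathbf z\mapsto\mathbf a+\mathbf b-\mathbf z$ preserves submodularity and exchanges the roles of $\mathbf x$ and $\mathbf y$. We may therefore assume that $\delta_a\ge\delta_b$ and $u=u_a$. Let $\mathbf z\in[\mathbf x,\mathbf y]$. For $t\ge u$,

$$f_{\mathbf z}(t)-f_{\mathbf z}(u)\ \le\ f_{\mathbf x}(t)-f_{\mathbf x}(u_a)\ \le\ \delta .$$

Taking $\mathbf z=\mathbf y$ and $t=b_i$ gives $f_{\mathbf y}(u)\ge f(\mathbf y)-\delta$. Hence, for $t\le u$,

$$f_{\mathbf z}(t)-f_{\mathbf z}(u)\ \le\ f_{\mathbf y}(t)-f_{\mathbf y}(u)\ \le\ [f(\mathbf y)+\delta_b+\delta]-[f(\mathbf y)-\delta]\ =\ \delta_b+2\delta .$$

Since $\delta_b\ge-\delta$, the bound $\delta_b+2\delta$ holds for all $t$. With $\mathbf o^k$ as in Section 3.1, the sum $f(\mathbf x^k)+f(\mathbf y^k)+f(\mathbf o^k)$ therefore changes in this round by at least

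$$\delta_a-\delta-(\delta_b+2\delta)\ \ge\ -3\delta .$$

The sum starts at $f(\mathbf a)+f(\mathbf b)+f(\mathbf x^*)$ and ends at $3f(\mathbf x^n)$. ∎
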